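# With Added Data, Infinite-σ Limits Approximate Every Kernel Machine in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Lippert and Rifkin showed that, for valid kernels and generic data, Tikhonov regularization with $\lambda=\tilde\lambda\sigma^{-2p}$ tends to a polynomial fit as the bandwidth $\sigma\to\infty$. We ask how much more can be said about this limit and the approach to it. Let $d\ge2$, and let $G$ be any continuous positive semidefinite kernel on the unit ball of $\mathbb R^d$. We construct $p$, $\tilde\lambda$ and finitely many extra data points, arbitrarily far from the ball, for which the limiting problem imitates the kernel machine of $G$ to any given accuracy. This holds for every valid kernel, for a class of convex losses containing the square and hinge losses, and simultaneously for all samples of a given size in the ball with labels in a compact set. For the Gaussian kernel we also characterize the approach. The effective kernel induced by extra points can approximate $G_1,\dots,G_T$ in turn, at arbitrarily large bandwidths on one curve $\lambda=\tilde\lambda\sigma^{-2p}$, if and only if $G_1\succeq\dots\succeq G_T$. In the plane, order $m^2$ locations are necessary and sufficient for the Gaussian to imitate every kernel on $m$ given points. On the line, such imitation by outside points is impossible.

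**Keywords:** Tikhonov regularization, Gaussian kernel, flat limit, posterior covariance, lower bounds

## 1. Introduction

A kernel machine turns labeled points $(x_i,\hat y_i)\in\mathbb R^d\times\mathbb R$ into a predictor by solving

$$\min_f\Big\{\lambda\|f\|_{\kappa_\sigma}^2+\sum_i v(f(x_i),\hat y_i)\Big\},\tag{1}$$

where $v$ is a convex loss and $\kappa_\sigma(x,x')=\kappa(x/\sigma,x'/\sigma)$. Lippert and Rifkin (2006) studied (1) as $\sigma\to\infty$ with $\lambda=\tilde\lambda\sigma^{-2p}$. For integer $p$, and under conditions recalled in Section 2, the solutions converge to that of

$$\min_{\deg f\le p}\Big\{\tilde\lambda R_p(f)+\sum_i v(f(x_i),\hat y_i)\Big\}.\tag{2}$$

The *residual regularizer* $R_p$ involves only the coefficients of degree $p$. For the Gaussian it is invariant under rotations and translations.

Problem (2) looks much more special than a general kernel machine, so one might hope to strengthen the theorem. Perhaps the limiting machines retain some preference for smooth or isotropic fits, whatever the data and the degree. Perhaps a machine whose bandwidth already dwarfs the data cannot change much more on the way to its limit.

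We examine these possibilities by watching the machine on a ball while the rest of the data lies outside it. The outside data act on the ball through an *effective kernel*. Our results are as follows.

- For the Gaussian, one improvement holds uniformly over all data. As long as the effective kernel stays bounded, it decreases with $\sigma$ in the positive semidefinite order, up to a vanishing error (Theorem 1).
- For $d\ge2$, there is no further constraint. Every finite decreasing sequence of continuous kernels can be followed to any accuracy, with the last one as the limit (Theorem 6).
- For $d\ge 2$ and a class of losses including the square and hinge losses, these examples can be realized by ordinary, generic data sets. The statement about the limit holds for every valid kernel (Theorem 9).
- On $m$ points in the plane, our construction uses $2m^2+4m+3$ extra locations. No choice of Gaussian bandwidth improves this by more than a constant factor (Theorem 10). On the line, there is an obstruction (Proposition 11).

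The construction has two ingredients. The first is a real point set, lying on an arrangement of hyperplanes, whose vanishing polynomials have leading coefficients that we can control separately from their values on the ball. The second is a set of redundant points that serve as switches. Moving a switch slightly has almost no effect at the bandwidths already chosen, but removes one feature from the limit.

## 2. Notation

Throughout, $\Omega$ is the closed unit ball of $\mathbb R^d$, and $B$ is an arbitrary closed ball containing $\Omega$. All the points we add will lie outside $B$. The norm $\|\cdot\|_\infty$ is the supremum over $\Omega$ or $\Omega\times\Omega$.

### 2.1 Data Sets and Regularization

We absorb the number of data points into $\lambda$. Following Lippert and Rifkin, a real-valued loss $v(y,\hat y)$ is *valid* if it is convex in $y$ and minimized at $y=\hat y$. A set of $n$ points is *generic* if the first $n$ monomials, in a fixed ordering by degree, are linearly independent on it. A kernel given by a power series is *valid* if all leading finite blocks of its coefficient matrix are symmetric positive definite.

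Their Theorem 14 gives convergence of the solution of (1) to that of (2) when the loss and kernel are valid, the data are generic and outnumber the monomials of degree at most $p$, and the minimizers are unique. The convergence holds at each test point whose addition keeps the data generic.

### 2.2 Polynomials

We write $\Pi_p$ for the polynomials of degree at most $p$, and

$$W_p(A)=\{f\in\Pi_p:\ f=0\text{ on }A\}.$$

For a general valid kernel, we use only one property of $R_p$: it is a positive definite quadratic form in the degree-$p$ part of $f$.

If $g=\sum_I g_Ix^I$ is a power series, $g_{(j)}$ denotes its homogeneous part of degree $j$, and $\|g_{(j)}\|^2=\sum_{|I|=j}I!\,g_I^2$. By the Cauchy–Schwarz inequality,

$$|g(x)|^2\le e^{|x|^2}\sum_j\|g_{(j)}\|^2.\tag{3}$$

For the Gaussian, $R_p(f)=\|f_{(p)}\|^2$ (Lippert and Rifkin, 2006, Lemma 13).

### 2.3 Kernels

A *kernel on $\Omega$* is a continuous, symmetric, positive semidefinite function on $\Omega\times\Omega$. We write $G\preceq G'$ if $G'-G$ is positive semidefinite.

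We use two facts from Aronszajn (1950). First, $G(x,x)^{1/2}$ is the largest value at $x$ of a function in the unit ball of the reproducing kernel Hilbert space $\mathcal H_G$. Second, if $\mathcal H_G\subseteq\mathcal H_{G'}$ and $\|f\|_{G'}^2\le c\|f\|_G^2$, then $G\preceq cG'$.

## 3. Effective Kernels

In this section $\kappa_\sigma(x,x')=\exp(-|x-x'|^2/2\sigma^2)$ and $\lambda=\tilde\lambda\sigma^{-2p}$, with $p>0$.

Let $A$ be a finite set of points, called *anchors*, with weights $w_a\in(0,\infty]$. Their *effective kernel* is

$$E_\sigma(x,x')=\frac1\lambda\Big(\kappa_\sigma(x,x')-\kappa_\sigma(x,A)\big(\kappa_\sigma(A,A)+\lambda D\big)^{-1}\kappa_\sigma(A,x')\Big),\qquad D=\operatorname{diag}(1/w_a).\tag{4}$$

This is the reproducing kernel of the squared norm $\lambda\|f\|^2_{\kappa_\sigma}+\sum_aw_af(a)^2$, where an infinite weight imposes $f(a)=0$. Thus regularized least squares on a sample together with $w_a$ copies of each $(a,0)$ is exactly the machine with kernel $E_\sigma$ on the sample alone. In Gaussian process terms, $\lambda E_\sigma$ is the posterior covariance given observations at $A$.

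Put $\gamma_\sigma(x)=\exp(-|x|^2/2\sigma^2)$, so that $\kappa_\sigma(x,x')=\gamma_\sigma(x)e^{x\cdot x'/\sigma^2}\gamma_\sigma(x')$. Expanding the exponential shows that, for $f=\gamma_\sigma g$,

$$\lambda\|f\|_{\kappa_\sigma}^2=Q_\sigma(g):=\tilde\lambda\sum_j\sigma^{2(j-p)}\|g_{(j)}\|^2 .$$

Hence $\tilde E_\sigma(x,x'):=E_\sigma(x,x')/(\gamma_\sigma(x)\gamma_\sigma(x'))$ is the reproducing kernel of

$$Q^w_\sigma(g):=Q_\sigma(g)+\sum_aw_a\gamma_\sigma(a)^2g(a)^2 .$$

**Theorem 1** *Let $d\ge1$, $p>0$, $\tilde\lambda>0$, $M>0$, and $\theta=p+1-\lceil p\rceil\in(0,1]$. There is a constant $C=C(d,p,\tilde\lambda,M)$ such that, for all weighted anchor sets and all $1\le\sigma\le\sigma'$ with $\|E_{\sigma'}\|_\infty\le M$,*

$$\tilde E_{\sigma'}\preceq(1+C\sigma^{-2\theta})\,\tilde E_\sigma .$$

**Proof** Let $Q^w_{\sigma'}(g)\le1$. Then $\|g\|_\infty^2\le eM$. Also $\sum_{j\ge p}\|g_{(j)}\|^2\le1/\tilde\lambda$, so by (3) the part of $g$ of degree at least $p$ is bounded on $\Omega$ by $(e/\tilde\lambda)^{1/2}$. The remaining part is therefore a bounded polynomial of degree less than $p$. By equivalence of norms, $\tilde\lambda\sum_{j<p}\|g_{(j)}\|^2\le C$.

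The terms of $Q^w_\sigma(g)$ with $j<p$ thus total at most $C\sigma^{-2\theta}$. Every other term, including each anchor term, is at most the corresponding term of $Q^w_{\sigma'}(g)$. So $Q^w_\sigma(g)\le1+C\sigma^{-2\theta}$, and the claim follows from Section 2.3. ■

We next identify the limit for infinite weights. Our anchor sets will not be generic, so we give a direct proof.

**Lemma 2** *Let $p$ be a positive integer, let $A$ be finite, and put $W=W_p(A)$.*

*(i) Fix $F\in\Pi_p$ and $c\ge 0$. If $Q_\sigma(g)\le c^2$ and $g-F=O(1/\sigma)$ on $A$, then some $f\in F+W$ satisfies*

$$\|g-f\|_\infty=O(1/\sigma),\qquad(\tilde\lambda R_p(f))^{1/2}\le c+O(1/\sigma),$$

*uniformly over such $g$.*

*(ii) Suppose all weights are infinite and $W$ has a basis $\phi_1,\dots,\phi_r$ that is orthonormal for $\tilde\lambda R_p$. Then $E_\sigma$ converges uniformly on $\Omega\times\Omega$ to*

$$E_\infty(x,x')=\sum_i\phi_i(x)\phi_i(x').$$

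**Proof** (i) We have $\sum_{j>p}\|g_{(j)}\|^2=O(\sigma^{-2})$. By (3), $g$ differs from its truncation $g_{\le p}$ by $O(1/\sigma)$ on $\Omega\cup A$. So $g_{\le p}-F$ is $O(1/\sigma)$ on $A$. The evaluation map $\Pi_p\to\mathbb R^A$ has kernel $W$, so the coefficients of $g_{\le p}$ are within $O(1/\sigma)$ of those of some $f\in F+W$. Since $\tilde\lambda R_p(g_{\le p})\le c^2$, this $f$ works.

(ii) On $W$, the form $R_p$ is positive definite, so $Q^w_\sigma\le(1+C\sigma^{-2})\tilde\lambda R_p$ there for some $C$. Hence $(1+C\sigma^{-2})\tilde E_\sigma-E_\infty$ is positive semidefinite. Part (i), with $F=0$ and $c=1$, gives $\tilde E_\sigma(x,x)\le E_\infty(x,x)+O(1/\sigma)$ on $\Omega$. A positive semidefinite kernel whose diagonal is $O(1/\sigma)$ is itself $O(1/\sigma)$. Finally, $\gamma_\sigma\to1$ uniformly on $\Omega$. ■

## 4. Hyperplanes, Zero Sets, and Leading Coefficients

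Lemma 2 turns our task into a geometric one. We need a set of real points whose vanishing polynomials have an orthonormal basis close to prescribed functions. In this section $d\ge2$.

Call $\omega_0,\dots,\omega_k\in\mathbb R^d$ *admissible* if they are pairwise linearly independent, no three are collinear, and the functions $a_j(x)=1-\omega_j\cdot x$ have no zeros in $B$. Put

$$P=a_1\cdots a_k,\qquad \mathcal V=\operatorname{span}\{a_0P/a_j:1\le j\le k\}\subseteq\Pi_k .$$

The *flats* of the family are the sets $\{a_j=a_l=0\}$ with $0\le j<l\le k$.

**Lemma 3**

*(i) Given continuous functions $u_1,\dots,u_r$ on $\Omega$ and $\eta>0$, there is an admissible family with $k$ odd, $\|P-1\|_\infty<\eta$, and each $u_i$ within $\eta$ of $\mathcal V$.*

*(ii) Given $m$ distinct points of $\Omega$, there is an admissible family with $k=m$ for which $\mathcal V$ takes arbitrary values at those points.*

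*(iii) For any admissible family, $P$ and all elements of $\mathcal V$ vanish on every flat. No nonzero element of $\Pi_{k-1}$ does so.*

**Proof** (i) By the Weierstrass theorem we may assume that all $u_i$ lie in some $\Pi_e$. Take an odd $k\ge\dim\Pi_e$. Choose $\nu_0,\dots,\nu_k$ pairwise independent, with no three collinear, and such that no nonzero element of $\Pi_e$ vanishes at all of $\nu_1,\dots,\nu_k$. Let $\omega_j=s\nu_j$ with $s\to0$.

The moments $\sum_{j\ge1}c_j\nu_j^I$ with $|I|\le e$ can be prescribed freely. So for $u\in\Pi_e$ there are $c_j=O(s^{-e})$ with $\sum_jc_j(\omega_j\cdot x)^l=u_{(l)}(x)$ for every $l\le e$. Summing geometric series gives $\sum_jc_j/a_j=u+O(s)$ on $\Omega$. Multiplying by $a_0P=1+O(s)$ gives an element of $\mathcal V$ equal to $u+O(s)$.

(ii) The functions $\omega\mapsto1/(1-\omega\cdot x_i)$ are linearly independent. To see this, restrict them to $\omega=s\nu$ with the numbers $\nu\cdot x_i$ distinct, where their Taylor coefficients form a Vandermonde matrix. Hence $\det[1/a_j(x_i)]_{i,j=1}^m$ is a nonzero rational function of $\omega_1,\dots,\omega_m$. It is nonzero at some admissible family, since these form a nonempty open set.

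(iii) Each of $P$ and $a_0P/a_j$ is a product of all but one of $a_0,\dots,a_k$, and so vanishes on every flat. Suppose $g\in\Pi_{k-1}$ vanishes on every flat. Within $\{a_j=0\}$ it vanishes on $k$ distinct hyperplanes, so it vanishes on all of $\{a_j=0\}$. Thus $g$ has $k+1$ distinct linear factors, and $g=0$. ■

The next proposition is the heart of the paper. Parts (a) and (b) produce the limit, part (c) provides the switches, and part (d) will let us treat the hinge loss.

**Proposition 4** *Let $d\ge2$, let $\kappa$ be valid, let $u_1,\dots,u_r$ be continuous on $\Omega$, and let $\alpha\ne0$ and $\eta>0$. There exist an integer $p\ge1$, a number $\tilde\lambda>0$, polynomials $\phi_1,\dots,\phi_r,\chi\in\Pi_p$, a finite set $A_0$ with a marked point $z_0$, distinct points $z_1,\dots,z_r\notin A_0$, and sets $U_1,\dots,U_r$, with all these points and sets outside $B$, such that:*

*(a) The $\phi_i$ are orthonormal for $\tilde\lambda R_p$, and $\|\phi_i-u_i\|_\infty<\eta$.*

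*(b) $W_p(A_0)=\operatorname{span}\{\phi_1,\dots,\phi_r\}$ and $|A_0|=\dim\Pi_p-r$. Every $\phi_i$ also vanishes at $z_1,\dots,z_r$.*

*(c) The point $z_i$ lies in the closure of $U_i$. On $U_i$, the polynomials $\phi_1,\dots,\phi_{i-1}$ vanish and $\phi_i$ has no zero.*

*(d) $\chi(z_0)=1$, and $\chi$ vanishes on the rest of $A_0$, at $z_1,\dots,z_r$, and on every $U_i$. Moreover $\|\chi-\alpha\|_\infty<\eta$ and $\tilde\lambda R_p(\chi)<\eta^2$.*

**Proof** *The polynomials.* By Lemma 3(i), choose an admissible family with $k$ odd, and $\bar u_i\in\mathcal V$, such that $\|\bar u_i-u_i\|_\infty<\eta$ and $\|\alpha P-\alpha\|_\infty<\eta$. On a suitable line in $\{a_0=0\}$, the polynomial $P$ has odd degree $k$. So we can choose $z_0$ with $a_0(z_0)=0$ and $P(z_0)=1/\alpha$. Set $p=k+r+1$.

Choose $\beta_0,\dots,\beta_{r+1}\in\mathbb R^d$ pairwise independent, with no three collinear, and with no $\beta_i$ or $\beta_i-\beta_l$ ($i\ne l$) proportional to any $\omega_j$. Let $h_0=0$, and let $h_1,\dots,h_r\in\mathcal V$ be specified below. For a small $\tau>0$ and then a large $\rho$, define

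$$b_l=1-\beta_l\cdot x/\rho,\qquad H_l=\{b_l=0\}\qquad(0\le l\le r+1),$$

$$q_i=(P+\tau h_i)\prod_{l\ne i}b_l\quad(0\le i\le r),\qquad f_i=b_i(z_0)q_i-b_0(z_0)q_0\quad(1\le i\le r).$$

Every $h_i$ is divisible by $a_0$, so $h_i(z_0)=0$ and therefore $f_i(z_0)=0$. As $\rho\to\infty$, each $b_l\to1$ uniformly on bounded sets, so

$$f_i\to\tau h_i,\qquad q_0\to P .\tag{5}$$

For large $\rho$, the $H_l$ miss $B$ and $z_0$, no $H_l$ contains a flat, and $q_0(z_0)\ne0$.

*Leading coefficients.* The degree-$p$ part of $q_i$ is $(-\rho)^{-r-1}\bar q_i^{\,\tau}$, where

$$\bar q_i^{\,\tau}=(P+\tau h_i)_{(k)}\prod_{l\ne i}(\beta_l\cdot x).$$

The forms $\bar q_0^{\,0},\dots,\bar q_r^{\,0}$ do not depend on the $h_i$. They are linearly independent, because $\bar q_i^{\,0}$ is the only one that is not identically zero on $\{\beta_i\cdot x=0\}$. Let $L$ be the lower triangular Cholesky factor of the $R_p$-Gram matrix of the forms $\bar q_i^{\,0}-\bar q_0^{\,0}$, $1\le i\le r$. We now specify

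$$h_i=\sum_jL_{ij}\bar u_j .$$

Let $L_{\tau,\rho}$ be the Cholesky factor of the $R_p$-Gram matrix of the polynomials $\rho^{r+1}f_i$. It tends to $L$ as $\rho\to\infty$ and then $\tau\to0$. Put

$$\tilde\lambda=\tau^2\rho^{2r+2},\qquad\phi_i=\tau^{-1}\sum_{j\le i}(L_{\tau,\rho}^{-1})_{ij}f_j,\qquad\chi=q_0/q_0(z_0).$$

The $\phi_i$ are orthonormal for $\tilde\lambda R_p$, and by (5) they tend to $\bar u_i$ in the same iterated limit. As $\rho\to\infty$, we also have $\chi\to\alpha P$ and $\tilde\lambda R_p(\chi)\to\tau^2\alpha^2R_p(\bar q_0^{\,0})$. This proves (a) and the inequalities in (d), for small $\tau$ and then large $\rho$.

*Real zeros.* Fix $0\le i\le r$. Inside $\{\beta_i\cdot x=1\}$, the equations $\omega_j\cdot x=0$ ($1\le j\le k$) and $\beta_l\cdot x=1$ ($l\ne i$) define $p$ distinct hyperplanes, by our choice of the $\beta_l$. Take a line $\Lambda_i\subseteq\{\beta_i\cdot x=1\}$ meeting them in $p$ distinct points. In the iterated limit,

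$$\rho^{-k}q_i(\rho x)\to(-1)^k\prod_{j=1}^k(\omega_j\cdot x)\prod_{l\ne i}(1-\beta_l\cdot x).$$

Simple real zeros persist under small perturbations. So we may fix $\tau$ and $\rho$ such that, in addition to the above, each $q_i$ has $p$ simple real zeros on the line $\rho\Lambda_i\subseteq H_i$.

*The vanishing space.* Let $Z$ be the set of common real zeros of $q_0,\dots,q_r$ outside $B$. It contains $H_{r+1}$, the zeros of $q_i$ on $H_i$ for each $i\le r$, and, by Lemma 3(iii), all the flats. We claim that

$$W_p(Z)=\operatorname{span}\{q_0,\dots,q_r\}.\tag{6}$$

Let $f\in W_p(Z)$. For $i\le r$, choose $o\in\rho\Lambda_i$ with $q_i(o)\ne0$, and put $c_i=f(o)/q_i(o)$. Every line in $H_i$ through $o$ with direction close to that of $\Lambda_i$ carries $p$ distinct zeros of $q_i$. On such a line $f-c_iq_i$ has $p+1$ zeros, counting $o$, so it vanishes identically. These lines cover a nonempty relatively open subset of $H_i$. Hence $f=c_iq_i$ on $H_i$.

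It follows that $f-\sum_ic_iq_i$ vanishes on all of $H_0,\dots,H_{r+1}$. It therefore equals $b_0\cdots b_{r+1}\,g$ for some $g\in\Pi_{k-1}$. It also vanishes on every flat. No $H_l$ contains a flat, so $g$ vanishes on every flat, and $g=0$ by Lemma 3(iii). This proves (6).

*Anchors and switches.* The sets $H_i\cap H_{r+1}$, $1\le i\le r$, are distinct affine subspaces of codimension two. Choose distinct points $z_i\in H_i\cap H_{r+1}$. None is isolated in $Z$, so deleting them from $Z$ leaves (6) unchanged. By linear algebra, some $\dim\Pi_p-r-1$ of the remaining points already have the vanishing space (6). Let $A_0$ consist of these points and $z_0$. Since $f_i(z_0)=0$ and $q_0(z_0)\ne0$, we obtain (b).

Let $U_i=\{x\in H_i:q_i(x)\ne0\}$, which is dense in $H_i$. On $U_i$, the polynomial $q_0$ and all $f_j$ with $j\ne i$ vanish, while $f_i$ has no zero. Since $L_{\tau,\rho}$ is triangular and invertible, this gives (c) and the rest of (d). ■

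## 5. Decreasing Sequences and Regularization Limits

We return to the Gaussian and determine what its effective kernel can do at large bandwidths.

**Definition 5** A sequence $G_1,\dots,G_T$ of kernels on $\Omega$ is *attainable* if for every $\eta>0$ there are $p>0$ and $\tilde\lambda>0$ with the following property. For every $\sigma_0$, there are a weighted anchor set and bandwidths $\sigma_0<\sigma_1<\dots<\sigma_T$ such that $\|E_{\sigma_t}-G_t\|_\infty<\eta$ for all $t$.

**Theorem 6** *Let $d\ge2$. A sequence $G_1,\dots,G_T$ is attainable if and only if*

$$G_1\succeq G_2\succeq\dots\succeq G_T .$$

*In that case one can take $p$ to be an integer, the weights infinite, and the anchors outside $B$, with their number and a bound on their norms independent of $\sigma_0$. One can also arrange that $\|E_\sigma-G_T\|_\infty<\eta$ for all $\sigma_T\le\sigma\le\infty$.*

**Proof** Suppose the sequence is attainable. Fix finitely many $x_i\in\Omega$ and real numbers $c_i$, and write $G[c]=\sum_{i,j}c_ic_jG(x_i,x_j)$. Fix $\eta$ and the corresponding $p$ and $\tilde\lambda$. The kernels $E_{\sigma_t}$ are bounded independently of $\sigma_0$, and $\gamma_\sigma\to1$ on $\Omega$. So Theorem 1 gives $E_{\sigma_{t+1}}[c]\le E_{\sigma_t}[c]+o(1)$ as $\sigma_0\to\infty$. Hence

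$$G_{t+1}[c]\le G_t[c]+2\eta\Big(\sum_i|c_i|\Big)^2 .$$

Letting $\eta\to0$ shows that $G_{t+1}\preceq G_t$.

Conversely, suppose the sequence is decreasing. By Mercer's theorem, each of $G_T,\ G_{T-1}-G_T,\ \dots,\ G_1-G_2$ is a uniform limit of finite sums $\sum u(x)u(x')$ with continuous $u$. List the functions of sufficiently accurate sums in this order as $u_1,\dots,u_r$. Applying Proposition 4 with a small enough tolerance gives $r=r_1\ge\dots\ge r_T$ such that

$$\Big\|\sum_{i\le r_t}\phi_i(x)\phi_i(x')-G_t(x,x')\Big\|_\infty<\eta\qquad(1\le t\le T).\tag{7}$$

Say that an anchor set is *at stage $t$* if it consists of $A_0$, the points $z_i$ for $i\le r_t$, and one point of $U_i$ for each $i>r_t$. By (b) and the triangular structure in (c), its vanishing space is $\operatorname{span}\{\phi_1,\dots,\phi_{r_t}\}$. By Lemma 2(ii) and (7), its effective kernel is within $\eta$ of $G_t$ for all sufficiently large $\sigma$, including $\sigma=\infty$.

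Start with $A_0\cup\{z_1,\dots,z_r\}$, which is at stage 1, and choose a sufficiently large $\sigma_1>\sigma_0$. Suppose we have a set at stage $t$ that satisfies the required strict inequalities at $\sigma_1,\dots,\sigma_t$. At a fixed bandwidth, (4) is continuous in the positions of distinct anchors. We can therefore move each $z_i$ with $r_{t+1}<i\le r_t$ to a point of $U_i$, at distance less than 1 and so close that these inequalities survive. The new set is at stage $t+1$, and we choose $\sigma_{t+1}>\sigma_t$ sufficiently large for it. The set obtained at stage $T$ has all the stated properties. ■

Since (4) is continuous at $D=0$, large integer weights also achieve the $T$ approximations. If we are allowed to leave the curve $\lambda=\tilde\lambda\sigma^{-2p}$, even the ordering constraint disappears.

**Corollary 7** *Let $d\ge2$, let $G_1,\dots,G_T$ be arbitrary kernels on $\Omega$, and let $\eta>0$. There are one finite set $A$ outside $B$ and pairs $(\sigma_t,\lambda_t)$ such that (4), with infinite weights and $(\sigma,\lambda)=(\sigma_t,\lambda_t)$, is within $\eta$ of $G_t$ for each $t$.*

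**Proof** The kernels $G'_t=\sum_{j\ge t}\epsilon^jG_j$ decrease with $t$. For small $\epsilon\in(0,1)$, we have $\|\epsilon^{-t}G'_t-G_t\|_\infty<\eta/2$. Apply Theorem 6 to the $G_t'$ with tolerance $\epsilon^T\eta/2$, and take $\lambda_t=\epsilon^t\tilde\lambda\sigma_t^{-2p}$. When $D=0$, this change of $\lambda$ multiplies (4) by $\epsilon^{-t}$. ■

## 6. The Regularized Solution

We now replace anchors by ordinary labeled points, so that the examples fall within the setting of Lippert and Rifkin.

Fix a compact set $Y\subset\mathbb R$ of labels and a valid loss $v$ that is continuous on $\mathbb R\times Y$. Call a number a *level* if it is the unique minimizer of $\psi(y)=\sum_jv(y,\hat y_j)$ for some finite list of labels $\hat y_j\in Y$. We assume that there are two distinct levels.

For the square, absolute and Huber losses, every label is a level. For the hinge loss with $Y=\{-1,1\}$, the lists $(1,1,-1)$ and $(1,-1,-1)$ give the levels $1$ and $-1$.

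For a kernel $G$ on $\Omega$, a continuous offset $\mu$, and a sample $S\in(\Omega\times Y)^m$, define

$$f[G,\mu,S]=\mu+\operatorname*{argmin}_{g\in\mathcal H_G}\Big\{\|g\|_G^2+\sum_{i=1}^mv\big(\mu(x_i)+g(x_i),\hat y_i\big)\Big\}.$$

The ordinary kernel machine is $f[G,0,S]$. Its regularization constant has been absorbed into $G$.

**Lemma 8** *The function $f[G,\mu,S]$ depends continuously on $(G,\mu,S)$, with uniform norms on functions and kernels.*

**Proof** The minimizer is unique, and it is characterized by

$$g=\sum_ic_iG(\cdot,x_i),\qquad-2c_i\in\partial v(\cdot,\hat y_i)\big(\mu(x_i)+g(x_i)\big).$$

Along a convergent sequence of triples, comparison with $g=0$ bounds $\|g\|_G$. This bounds the values $g(x_i)$ and hence the subgradients $c_i$. The subgradient inequalities pass to the limit, so every cluster point of $c$ represents the minimizer for the limiting triple. ■

**Theorem 9** *Let $d\ge2$, let $\kappa$ be valid, and let $v$ and $Y$ be as above. Let $G_1\succeq\dots\succeq G_T$ be kernels on $\Omega$, and let $m\ge1$ and $\eta>0$. There are an integer $p$ and a number $\tilde\lambda>0$ with the following property. For every $\sigma_0$, there are a finite labeled set $\mathcal D$ outside $B$ and bandwidths $\sigma_0<\sigma_1<\dots<\sigma_T$ such that, for every sample $S\in(\Omega\times Y)^m$:*

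*(i) Problem (2) on $S\cup\mathcal D$ has a minimizer, and every minimizer is within $\eta$ of $f[G_T,0,S]$ on $\Omega$.*

*(ii) If $\kappa$ is Gaussian, the solution of (1) on $S\cup\mathcal D$, with $\sigma=\sigma_t$ and $\lambda=\tilde\lambda\sigma_t^{-2p}$, is within $\eta$ of $f[G_t,0,S]$ on $\Omega$, for each $t$.*

*Moreover, $|\mathcal D|>\dim\Pi_p$. For almost every position of the sample points and a test point, $S\cup\mathcal D$ is generic both with and without the test point.*

**Proof** Name the levels $y_1,y_2$ so that $y_1\ne0$. Proceed as in the proof of Theorem 6 up to (7), with a tolerance $\delta\le 1$ in both (7) and Proposition 4, and with $\alpha=y_1/(y_1-y_2)$. Put

$$F=y_1+(y_2-y_1)\chi,\qquad\delta'=|y_2-y_1|\delta .$$

On an anchor set $A$ at any stage, $F$ equals $y_2$ at $z_0$ and $y_1$ elsewhere. By (d), $\|F\|_\infty<\delta'$ and $\tilde\lambda R_p(F)<\delta'^2$.

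*Exact constraints.* First solve (1) or (2) on $S$ subject to $f=F$ on $A$, where $A$ is at stage $t$. We consider (1) only for the Gaussian, and let $\sigma=\infty$ denote (2). Let $\mu_\sigma$ minimize the regularizer under the constraints. It is orthogonal to the functions vanishing on $A$. So the constrained solution on $\Omega$ is $f[E_\sigma,\mu_\sigma,S]$, where $E_\infty(x,x')=\sum_{i\le r_t}\phi_i(x)\phi_i(x')$.

We claim that, for $\sigma=\infty$ and for all large $\sigma$,

$$\|\mu_\sigma\|_\infty<2\delta'\big(1+\|E_\infty\|_\infty^{1/2}\big).\tag{8}$$

For $\sigma=\infty$, the difference $F-\mu_\infty$ is the orthogonal projection of $F$ onto $W_p(A)$. It has norm less than $\delta'$, which gives (8).

For finite $\sigma$, let $n_A=|A|$. Adding a polynomial of degree less than $n_A$ with coefficients $O(\sigma^{-2n_A})$ to $\sum_{l<n_A}(|x|^2/2\sigma^2)^l/l!$ gives a polynomial $\pi_\sigma$ that equals $1/\gamma_\sigma$ on $A$. From the definition of $Q_\sigma$, we have $Q_\sigma(\pi_\sigma)=O(\sigma^{-2p})$. The function

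$$\gamma_\sigma\cdot\big(y_1\pi_\sigma+(y_2-y_1)\chi/\gamma_\sigma(z_0)\big)$$

satisfies the constraints, and its regularizer tends to $\tilde\lambda R_p(F)$. Thus $Q_\sigma(\mu_\sigma/\gamma_\sigma)\le\delta'^2$ for large $\sigma$. By Lemma 2(i), $\mu_\sigma/\gamma_\sigma$ is within $o(1)$ on $\Omega$ of $F$ plus an element of $W_p(A)$ of norm at most $2\delta'+o(1)$. This proves (8).

At a fixed bandwidth, $\mu_\sigma$ is continuous in the anchor positions. So the induction in Theorem 6 can preserve (8) as well at each $\sigma_t$. For a non-Gaussian kernel, simply take any set at stage $T$. By Lemma 8 and compactness of $(\Omega\times Y)^m$, a small enough $\delta$ puts every constrained solution within $\eta/3$ of its target, for all $S$. This choice of $\delta$, and hence of $p$ and $\tilde\lambda$, does not depend on $\sigma_0$.

*Repeated labels.* At each anchor $a$, place $N$ copies of the list whose level is $F(a)$. Up to a constant, this adds $N\sum_a\psi_a(f(a))$ to the objective, where $\psi_a\ge0$ is convex and vanishes only at $F(a)$. In particular, each $\psi_a$ tends to infinity in both directions. The objective of (2) is now coercive, since $R_p(f)+\sum_af(a)^2$ is positive definite on $\Pi_p$.

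Fix one of the finitely many problems in (i) and (ii). Take $N\to\infty$, a convergent sequence of samples, and corresponding minimizers. Comparison with the constrained solution for the limiting sample bounds the objective values, and hence bounds the minimizers in $\mathcal H_{\kappa_\sigma}$ or $\Pi_p$. A subsequence converges weakly, and so uniformly on compact sets. Its limit satisfies the constraints. By lower semicontinuity, it is the constrained solution. By compactness of the sample space and Lemma 8, every sufficiently large $N$ therefore gives errors below $2\eta/3$ for all $S$. Fix such an $N$, large enough that there are more than $\dim\Pi_p$ added points.

*Generic positions.* Now displace the added points by amounts tending to zero, and again let the samples converge. The minimizers of (1) remain bounded, by comparison with $f=0$.

The sublevel sets of (2) also remain uniformly bounded. Otherwise, normalizing an unbounded sequence in them gives a nonzero $\hat f\in\Pi_p$ with $R_p(\hat f)=0$. Each list contains a label whose loss tends to infinity at $+\infty$, and one whose loss does so at $-\infty$. All the losses are bounded below, so $\hat f=0$ on $A$. This contradicts the positive definiteness just noted.

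Minimizers therefore exist, and their cluster points minimize the undisplaced problem for the limiting sample. Hence all sufficiently small displacements keep the errors below $\eta$, for every $S$. The two determinants that express genericity, with and without a test point, are nonzero polynomials in the positions of all the points. Choose the displacement so that neither vanishes identically in the remaining positions. ■

## 7. Lower Bounds

We return once more to the Gaussian. In the plane, our construction uses the right number of locations up to a constant factor, even against competitors with arbitrary bandwidths, weights and anchor positions.

**Theorem 10** *Let $X$ consist of $m$ distinct points of $\Omega$.*

*(i) If $d=2$, every positive semidefinite $m\times m$ matrix is a limit of matrices $E_\sigma(X,X)$ obtained with $p=2m+1$ and $2m^2+4m+3$ anchors of infinite weight outside $B$.*

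*(ii) Let $d\ge1$ and $(d+1)N+2<m(m+1)/2$. The matrices $E_\sigma(X,X)$ obtained from at most $N$ anchors, over all positions, weights, $\sigma>0$ and $\lambda>0$, form a nowhere dense subset of the symmetric matrices.*

*In particular, approximating every positive semidefinite matrix in the plane requires at least $(m^2+m-4)/6$ anchors.*

**Proof** (i) Write the matrix as $\sum_{i=1}^mu_i(X)u_i(X)^t$. In the proof of Proposition 4, use Lemma 3(ii) in place of Lemma 3(i), so that $k=r=m$ and $\bar u_i=u_i$ on $X$. Part (d) is not needed, so $z_0$ may be any point with $a_0(z_0)=0\ne P(z_0)$. The proof then gives (b), and gives (a) with approximation on $X$. We have $p=2m+1$ and

$$|A_0|=\binom{2m+3}{2}-m=2m^2+4m+3 .$$

Lemma 2(ii) finishes the argument.

(ii) For each number of anchors up to $N$, the matrix (4) is a function of at most $(d+1)N+2$ real parameters. It is built from arithmetic operations and the exponential, so it is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, neither a definable map nor closure increases dimension (van den Dries, 1998, Chapter 4). The closure of the set of matrices thus has dimension less than $m(m+1)/2$, and so has empty interior. The positive semidefinite cone has nonempty interior. ■

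The assumption $d\ge2$ is also needed.

**Proposition 11** *If $d=1$ and all anchors lie outside $\Omega$, then $E_\sigma(x,x')>0$ for all $x,x'\in\Omega$, whatever the weights, $\sigma$ and $\lambda$. In particular, such effective kernels cannot approximate the linear kernel $xx'$.*

**Proof** Write (4) as a ratio of determinants, and expand the numerator in the diagonal entries of $\lambda D$. This gives

$$\lambda E_\sigma(x,x')\det\big(\kappa_\sigma(A,A)+\lambda D\big)=\sum_{A'\subseteq A}\Big(\prod_{a\in A\setminus A'}\frac{\lambda}{w_a}\Big)\det\kappa_\sigma\big((x,A'),(x',A')\big).$$

The Gaussian on the line is strictly totally positive: its determinant on any two increasing lists of equal length is positive (Karlin, 1968). No anchor lies between $x$ and $x'$, so the same permutation sorts $(x,A')$ and $(x',A')$. Every determinant on the right is therefore positive, and the term $A'=A$ has coefficient 1. ■

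## 8. Prior Work

Polynomial limits of wide kernels were found for interpolation by Driscoll and Fornberg (2002) and for the support vector machine by Keerthi and Lin (2003). Schaback (2005) identified the limit of Gaussian interpolation on arbitrary point sets. Lippert and Rifkin (2006) treated general convex losses and identified the residual regularizer, on which our construction depends. Barthelmé and Usevich (2021) analyzed the limiting spectra of kernel matrices, and Barthelmé et al. (2023) found the limits of Gaussian process predictive means and variances. Lemma 2 is a variant of these results, and we claim no novelty for it. All of these papers start from a data set and compute its limit. We address the converse question of which limits, and which approaches to them, can occur.

Using extra points to change a regularizer is also an established idea. Our anchors are what Weston et al. (2006) call a Universum, and Sinz et al. (2008) interpret exact constraints at such points as a projection in feature space. For the linear kernel, extra points can supply any quadratic penalty, because any feature vector can be added. For the planar Gaussian, the available feature vectors form only a two-dimensional surface in an infinite-dimensional space. We know of no earlier result showing that this surface suffices.

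Distant observations are known to make the Gaussian posterior variance very small (Yarotsky, 2013; Karvonen and Oates, 2026). Those results concern the size of the posterior covariance. Corollary 7 shows that, for $d\ge2$ and suitable bandwidths, its shape is arbitrary. Universality in the sense of Micchelli et al. (2006) concerns the approximation of functions, whereas we approximate a kernel, and with it a whole learning rule. Tian (2025) approximates general kernels by mixing a large family of kernels. We keep a single kernel and vary only the data and the two parameters.

The power series description of the Gaussian space, and the nesting of these spaces in $\sigma$, appear in Steinwart et al. (2006). Nesting alone gives $E_{\sigma'}\preceq(\sigma'/\sigma)^{2p+d}E_\sigma$, whose factor grows with $\sigma'/\sigma$, unlike that of Theorem 1. Lemma 3(iii) is a basic property of natural lattices and star configurations (Chung and Yao, 1977; Geramita et al., 2013), and the polynomials $q_i$ are modeled on the generators of those configurations. Lemma 3(i) uses the standard method for recovering polynomials from ridge functions with small weights (see Pinkus, 1999).

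## 9. Discussion

For $d\ge2$, the polynomial form of the infinite-$\sigma$ limit does not restrict how a machine learns on a region once the degree and the data elsewhere are left free. Every continuous kernel can be imitated, including kernels that are rough or far from translation invariant. For the Gaussian, the convergence theorem can be supplemented by monotonicity of the effective kernel. In the sense of Definition 5, it can be supplemented by nothing more.

Lippert and Rifkin cautioned that large bandwidths may mislead automatic parameter selection. Corollary 7 gives a worst-case form of that concern. With one suitable anchor set, a search over $(\sigma,\lambda)$ contains an approximate search over any prescribed finite list of kernels.

Our examples are not typical data. The degree grows with the required accuracy, and we have not bounded the distances, bandwidths or multiplicities involved. In particular, Theorem 10 counts locations, not labeled points. We also leave open the optimal number of locations for $d\ge3$, and the characterization of attainable sequences for valid kernels other than the Gaussian.
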